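\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\Law}{Law}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Rates for the continuous-time limit of particle filters]{On total variation rates for the continuous-time limit of particle filters with weakly informative observations}
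\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study particle filters for time-discretised Feynman--Kac path integral models as the step size $\Delta$ tends to zero. Chopin, Singh, Soto and Vihola proved that the population of $N$ particles converges in distribution to a continuous-time particle system, provided that the potential and the limiting resampling intensities are continuous. We remove both continuity conditions and show that the convergence holds in total variation, jointly with the genealogy. For elliptic diffusions with bounded smooth coefficients and any bounded measurable potential, killing, stratified, systematic and SSP resampling all have error $O(\Delta)$, with a constant polynomial in $N$. This order is optimal. We also ask how small $\Delta$ must be when $N$ grows. With exact transitions, the error in the law of the final population is $O(N\Delta)$ for killing with a fixed normalisation, and $O(N^{5/4}\Delta\log^2(1/\Delta))$ for SSP resampling. For Brownian particles in dimension at least four, both errors are at least a constant times $\min\{1,N\Delta\}$.
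\end{abstract}

\maketitle

\section{Introduction}

A particle filter alternates between moving a population of $N$ particles and resampling it according to weights. When the target is a path integral discretised with step size $\Delta$, the weights are within $O(\Delta)$ of one, and there are of the order of $1/\Delta$ resampling steps. Whether the algorithm stabilises as $\Delta\to0$ then depends on the resampling scheme.

Chopin, Singh, Soto and Vihola \cite{cssv} identified the relevant condition: each non-trivial resampling outcome should have a limiting intensity. Their main convergence result \cite[Theorem 19]{cssv} concerns Euler discretisations of uniformly elliptic diffusions with bounded Lipschitz coefficients. It states that the finite-dimensional distributions of the population converge weakly to those of a jump-diffusion, if the potential and the intensities are bounded and continuous.

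Three issues remain. First, continuity is restrictive. It fails for the box potential in the experiments of \cite{cssv}, and reordering the weights about their mean can make the intensities discontinuous even when the potential is smooth. Second, the theorem gives no rate. Third, it keeps $N$ fixed, and so does not say when the limit describes a filter with many particles.

Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:tv} proves convergence in total variation of the finite-dimensional distributions, jointly with the genealogy. The potential and the intensities need only be bounded and measurable. The dynamics may be any Markov process whose discretisation converges in total variation for a single particle. This contains \cite[Theorem 19]{cssv}.
\item Theorem \ref{thm:rate} is a non-asymptotic version, again with no regularity of the potential or the intensities. It shows that discretising the resampling costs $O(\Delta)$, with a constant polynomial in $N$. Proposition \ref{prop:schemes} verifies its condition for killing, stratified, systematic and SSP resampling. This includes stratified and systematic resampling without reordering, whose stability was conjectured in \cite[Remark 12]{cssv}.
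\item Theorems \ref{thm:upper} and \ref{thm:lower} concern the joint dependence on $N$ and $\Delta$. For killing with a fixed normalisation they give matching bounds of order $\min\{1,N\Delta\}$. For SSP resampling, which is recommended in \cite{cssv}, they determine the error up to a factor $N^{1/4}$ and logarithms.
\end{itemize}

The closest quantitative results that we know of concern killing. Del Moral, Jacob, Lee, Murray and Peters \cite{djlmp} bound the bias and variance of the resulting estimators in terms of $\Delta$ and $N$. Journel and Monmarch\'e \cite{jm} obtain Wasserstein bounds of order $\sqrt\Delta$ for a variant of killing on the torus with a Lipschitz potential. Under a smallness condition their bounds are uniform in time and in $N$, and they are not implied by ours. The recent discretisation and perturbation bounds of \cite{borghi,dg} compare Feynman--Kac flows, or a flow with its particle approximation, whereas we compare the laws of two particle systems.

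The filter can also be seen as a Lie--Trotter splitting. For a bounded perturbation of a holomorphic contraction semigroup on a Banach space, Cachia and Zagrebnov \cite{cz} proved an operator-norm error of order $\Delta\log^2(1/\Delta)$; see also \cite[Theorem 2.6]{zagrebnov}. Our smoothing condition \eqref{eq:kappa} is borrowed from that theory. The argument is different: we condition on the times of a dominating Poisson clock and move these times one at a time. This removes the logarithms and lets us follow the dependence on $N$.

\section{Path integral models and particle filters}
\label{sec:model}

Let $(P_t)_{t\ge0}$ be the transition semigroup of a c\`adl\`ag Markov process $(z_t)$ on a Polish space $\X$, with initial law $\mu$. Fix a horizon $\tau>0$, a constant $v^*>0$ and a Borel potential $V\colon\X\to[0,v^*]$. The path integral model weights the law of $z$ by $\exp(-\int_0^\tau V(z_u)\ud u)$. For $\Delta\in(0,1)$, let $M_\Delta$ be a Markov kernel approximating $P_\Delta$.

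We follow the notation of \cite{cssv}. Let $N\ge2$, $[N]=\{1,\dots,N\}$ and $1{:}N=(1,\dots,N)$. For $x\in\X^N$ and $a\in[N]^N$, write $x^a=(x^{a^1},\dots,x^{a^N})$ and $V(x)=(V(x^1),\dots,V(x^N))$. The non-decreasing index vector that omits $k$, contains $\ell$ twice and contains every other index once is $[k\to\ell]_N$. The mean of a vector $v$ is $\bar v$, and $\bP_t=P_t^{\otimes N}$. For a signed measure $\nu$ and a signed kernel $Q$, we put
\[
\|\nu\|=\sup_{|f|\le1}|\nu f|,\qquad \|Q\|=\sup_x\|Q(x,\cdot)\|.
\]
The constants $c,C>0$ may change from line to line, but never depend on $N$ or $\Delta$.

A resampling scheme is a probability distribution $r(\,\cdot\mid g)$ on $[N]^N$ that depends measurably on the weights $g\in(0,1]^N$. The particle filter starts from $X_0\sim\mu^{\otimes N}$. Given $X_k$, it draws
\[
A_k\sim r\big(\cdot\mid e^{-\Delta V(X_k)}\big),\qquad
X_{k+1}\sim M_\Delta^{\otimes N}\big(X_k^{A_k},\cdot\big).
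\]

\section{Resampling schemes with limiting intensities}
\label{sec:schemes}

Our first condition is Assumption 2 of \cite{cssv}, restricted to $[0,v^*]^N$.

\begin{assumption}\label{a:intensity}
There is $\Lambda\in(0,\infty)$ such that $1-r(1{:}N\mid e^{-\Delta v})\le\Lambda\Delta$ for all $v\in[0,v^*]^N$ and $\Delta\in(0,1)$. For all such $v$ and all $a\ne1{:}N$, the limit
$\iota(a,v)=\lim_{\Delta\to0}\Delta^{-1}r(a\mid e^{-\Delta v})$
exists.
\end{assumption}

A rate of convergence requires a bound on the remainder.

\begin{assumption}\label{a:remainder}
There is $\rho<\infty$ such that, for all $v\in[0,v^*]^N$ and $\Delta\in(0,1)$,
\[
\sum_{a\ne1{:}N}\big|r(a\mid e^{-\Delta v})-\Delta\,\iota(a,v)\big|\le\rho\Delta^2 .
\]
\end{assumption}

Write $w^i=g^i/\sum_jg^j$ for the normalised weights, and $\epsilon^i=Nw^i-1$. For $y\in\R^N$ with zero sum, define
\[
\Theta_{k\ell}(y)=\frac{(-y^k)_+\,(y^\ell)_+}{\sum_i(y^i)_+},\qquad \Theta(0)=0.
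\]

\begin{definition}[Resampling schemes]\label{def:schemes}\leavevmode
\begin{enumerate}[(i)]
\item \emph{Killing.} Independently for each $i$, set $A^i=i$ with probability $g^i/g^*$, and otherwise draw $A^i$ from $w$. Here either $g^*=\max_ig^i$, as in \cite{cssv}, or $g^*=1$.
\item \emph{Stratified and systematic.} Relabel the particles in some order, let $A^i$ be the least $j$ with $w^1+\dots+w^j\ge(i-1+U^i)/N$, and undo the relabelling. The $U^i$ are uniform on $(0,1)$. They are independent for stratified and equal for systematic resampling. For weights $e^{-\Delta v}$, the order may be any Borel function of $v$ that is invariant under positive scaling. Examples are the identity and the \emph{mean partition}, which lists first the indices with $v^i\ge\bar v$ and then the others, each group in increasing order.
\item \emph{SSP.} Apply the Srinivasan sampling process \cite{gcw}, \cite[Algorithm 2]{cssv}, processing the particles with $\epsilon^i\le0$ first.
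\end{enumerate}
\end{definition}

In all these schemes the number of offspring of particle $i$ has mean $Nw^i$. For systematic and SSP resampling, it equals $\lfloor Nw^i\rfloor$ or $\lfloor Nw^i\rfloor+1$. The only other property of SSP resampling that we use is \cite[Proposition 29]{cssv}: if $\sum_i|\epsilon^i|<1$, then the possible outcomes are $1{:}N$ and the vectors $[k\to\ell]_N$, and
\begin{equation}\label{eq:ssp}
r\big([k\to\ell]_N\mid g\big)=\Theta_{k\ell}(\epsilon).
\end{equation}

\begin{proposition}\label{prop:schemes}
The schemes in Definition \ref{def:schemes} satisfy Assumptions \ref{a:intensity} and \ref{a:remainder}. For killing, systematic and SSP resampling one may take $\Lambda=CN$ and $\rho=CN^2$. For stratified resampling one may take $\Lambda=CN^2$ and $\rho=CN^4$. Here $C$ depends only on $v^*$.
\end{proposition}

The proof, which also gives the intensities, is in Appendix \ref{app:schemes}.

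\begin{remark}
The intensities need not be continuous in $v$. Take stratified resampling with the mean partition, $N=3$ and $v=(1+u,2,0)$. The total intensity $\sum_a\iota(a,v)$ tends to $1$ as $u\downarrow0$ and to $2$ as $u\uparrow0$.
\end{remark}

\section{Convergence in total variation}
\label{sec:convergence}

Under Assumption \ref{a:intensity}, define
\[
Jf(x)=\sum_{a\ne1{:}N}\iota\big(a,V(x)\big)\big(f(x^a)-f(x)\big).
\]
We construct the limit process $Z$ on $\X^N$ by uniformisation \cite{jensen}. Let $Z_0\sim\mu^{\otimes N}$, and take an independent Poisson clock of rate $\Lambda$, whose points we call \emph{rings}. Between rings, the particles move independently according to $(P_t)$. At each ring, the Markov kernel $I+J/\Lambda$ is applied. Thus the outcome $a\ne1{:}N$ occurs with probability $\iota(a,V(x))/\Lambda$ when the population is $x$. By thinning, the law of $Z$ does not depend on the choice of $\Lambda$.

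Fix times $0=t_0<t_1<\dots<t_q=\tau$, and put $n_j=\lfloor t_j/\Delta\rfloor$ and $n=n_q$. The \emph{record} $\cR$ of $Z$ consists of $Z_{t_0},\dots,Z_{t_q}$ and, for each $j$, the ordered list of the outcomes $a\ne1{:}N$ that occur between $t_{j-1}$ and $t_j$. The record $\cR^\Delta$ of the filter consists of $X_{n_0},\dots,X_{n_q}$ and, for each $j$, the ordered list of those $A_k\ne1{:}N$ with $n_{j-1}\le k<n_j$. A record determines the genealogy, and the positions of all ancestral lines at the times $t_j$. It omits the times of the resampling events, since these lie on a grid for the filter but not for $Z$.

Our only condition on the dynamics involves one particle and no resampling.

\begin{assumption}\label{a:single}
For all $x\in\X$ and $t\in(0,\tau]$, we have $\|M_\Delta^k(x,\cdot)-P_t(x,\cdot)\|\to0$ whenever $\Delta\to0$ and $k\Delta\to t$ with $k\Delta\le\tau$.
\end{assumption}

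\begin{theorem}\label{thm:tv}
Let Assumptions \ref{a:intensity} and \ref{a:single} hold.
\begin{enumerate}[(i)]
\item $\|\Law(\cR^\Delta)-\Law(\cR)\|\to0$ as $\Delta\to0$.
\item Let $f$ and $\mathbf Lf$ be bounded Borel functions on $\X^N$ with $\bP_tf-f=\int_0^t\bP_u\mathbf Lf\,\ud u$ for all $t$. Then $f(Z_t)-\int_0^t(\mathbf Lf+Jf)(Z_u)\ud u$ is a martingale. In this sense $Z$ has generator $\mathbf L+J$.
\item Let $f\colon\X^N\to\R$ and $\cV\colon[0,\tau]\times\X^N\to[0,\infty)$ be bounded and Borel, with $\cV$ continuous in its first argument. Then
\[
\lim_{\Delta\to0}\E\Big[f(X_n)\,e^{-\Delta\sum_{k<n}\cV(k\Delta,X_k)}\Big]
=\E\Big[f(Z_\tau)\,e^{-\int_0^\tau\cV(u,Z_u)\ud u}\Big].
\]
\end{enumerate}
\end{theorem}

To state the rate, let $\kappa_m\in[1,\infty]$ be the least constant such that
\begin{equation}\label{eq:kappa}
\big\|P^{\otimes m}_{t+h}-P_t^{\otimes m}\big\|\le\kappa_m\,\frac ht\qquad\text{for all }t\in(0,\tau],\ h>0.
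\end{equation}
Changing one coordinate at a time shows that $\kappa_m\le m\kappa_1$. Write
$\cE_k=\|M_\Delta^k-P_{k\Delta}\|$
for the discretisation error of a single particle after $k$ steps.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{a:intensity} and \ref{a:remainder} hold, and suppose that $t_j=n_j\Delta$ for all $j$. Let $\cV\colon\X^N\to[0,\infty)$ be bounded and Borel, and put $\lambda=\Lambda+\|\cV\|_\infty$. Then, for every Borel $F$ with $|F|\le1$,
\begin{multline}\label{eq:rate}
\Big|\E\Big[F(\cR^\Delta)\,e^{-\Delta\sum_{k<n}\cV(X_k)}\Big]
-\E\Big[F(\cR)\,e^{-\int_0^\tau\cV(Z_u)\ud u}\Big]\Big|\\
\le\Delta\bigg[2\rho\tau+\lambda(\lambda\tau+2q)\Big(14\kappa_N+N\sum_{k=1}^n\cE_k\Big)\bigg]
+N\sum_{j=1}^q\cE_{n_j-n_{j-1}}.
\end{multline}
In particular, if $M_\Delta=P_\Delta$, then
\[
\|\Law(\cR^\Delta)-\Law(\cR)\|\le\big[2\rho\tau+14\kappa_N\Lambda(\Lambda\tau+2q)\big]\Delta .
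\]
\end{theorem}

We now specialise to the dynamics of \cite{cssv}. Let $\X=\R^d$ and
\begin{equation}\label{eq:sde}
\ud z_t=b(z_t)\ud t+\sigma(z_t)\ud W_t,
\end{equation}
where $b$ and $\sigma$ are bounded and $\beta$-H\"older for some $\beta\in(0,1)$, and $\Sigma=\sigma\sigma^\top$ is uniformly positive definite. The Euler kernel is $M_\Delta(x,\cdot)=\mathcal N(x+\Delta b(x),\Delta\Sigma(x))$. The following one-particle estimates are of a known type \cite{gl,km}.

\begin{proposition}\label{prop:diffusion}
For the diffusion \eqref{eq:sde} we have $\kappa_1<\infty$, and for Brownian motion $\kappa_N\le\sqrt{dN/2}$. The Euler kernel satisfies $\cE_k\le C\Delta^{\beta/2}(1+\log k)$ for $k\Delta\le\tau$, and Assumption \ref{a:single} holds. If $b,\sigma\in C_b^\infty$, then also $\cE_k\le C\Delta(k\Delta)^{-1/2}$.
\end{proposition}

Inserting Propositions \ref{prop:schemes} and \ref{prop:diffusion} into Theorem \ref{thm:rate} gives the following.

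\begin{corollary}\label{cor:diffusion}
For killing, systematic and SSP resampling, the left-hand side of \eqref{eq:rate} is at most
\begin{enumerate}[(i)]
\item $CN^{5/2}\Delta$ for Brownian motion;
\item $CN^3\Delta$ for \eqref{eq:sde} with exact transitions, or with Euler transitions and $b,\sigma\in C_b^\infty$;
\item $CN^3\Delta^{\beta/2}\log(e/\Delta)$ for \eqref{eq:sde} with Euler transitions.
\end{enumerate}
For stratified resampling the same bounds hold with an extra factor $N^2$. The constant $C$ depends only on $b$, $\sigma$, $\beta$, $v^*$, $\|\cV\|_\infty$ and $t_1,\dots,t_q$.
\end{corollary}

The proofs of Theorems \ref{thm:tv} and \ref{thm:rate} and Proposition \ref{prop:diffusion} are in Appendix \ref{app:convergence}.

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item Bounded Lipschitz functions are $\beta$-H\"older for every $\beta<1$. Hence Theorem \ref{thm:tv} implies all three parts of \cite[Theorem 19]{cssv}. For $f\in C_c^\infty(\R^{dN})$, the operator $\mathbf L$ in part (ii) is the sum of the generators of the $N$ particles.
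\item Assumption \ref{a:single} holds for the Ornstein--Uhlenbeck process with exact or Euler transitions, since the laws involved are Gaussian with converging parameters. So Theorem \ref{thm:tv} covers the box potential experiment of \cite[Section 7.1]{cssv}. Theorem \ref{thm:rate} gives no rate there, because $\kappa_1=\infty$.
\item Some smoothing is needed once continuity is dropped. Take $z_t=z_0+t$, $V=\one_{\mathbb Q}$, $\mu$ uniform on $\{0,\sqrt2\}$, and rational $\Delta$. With killing, the filter replaces a particle with non-vanishing probability, while $Z$ never does.
\item The normalising constant estimator $\prod_{k<n}N^{-1}\sum_ie^{-\Delta V(X_k^i)}$ is within $C\Delta$ of $\exp(-\Delta\sum_{k<n}\overline{V(X_k)})$. Taking $\cV(x)=m\overline{V(x)}$ shows that its $m$th moment converges at the rates of Corollary \ref{cor:diffusion}.
\end{enumerate}
\end{remark}

\section{Step size and the number of particles}
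\label{sec:N}

Theorem \ref{thm:rate} allows every resampling event to depend strongly on all particles. In killing with $g^*=1$, an event involves only two particles. In SSP resampling it involves two, and depends weakly on the others. This leads to much smaller bounds. Let $\Delta=\tau/n<1$, write $\eta(x)=N^{-1}\sum_i\delta_{x^i}$, and define
\[
d_N(\Delta)=\big\|\Law\big(\eta(X_n)\big)-\Law\big(\eta(Z_\tau)\big)\big\|.
\]
This is the total variation distance between the laws of the two unordered populations.

\begin{theorem}\label{thm:upper}
Suppose that $M_\Delta=P_\Delta$ and $\kappa_1<\infty$. There is a constant $C$, depending only on $\tau$, $v^*$ and $\kappa_1$, such that
\begin{enumerate}[(i)]
\item $d_N(\Delta)\le CN\Delta$ for killing with $g^*=1$;
\item $d_N(\Delta)\le CN^{5/4}\Delta\log^2(e/\Delta)$ for SSP resampling.
\end{enumerate}
\end{theorem}

The next result shows that neither the order $\Delta$ in Theorem \ref{thm:rate} nor the order $N\Delta$ in Theorem \ref{thm:upper}(i) can be improved, however smooth the potential is.

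\begin{theorem}\label{thm:lower}
Let $z$ be Brownian motion in $\R^d$ with $d\ge4$, let $M_\Delta=P_\Delta$, and suppose that $V$ is not almost everywhere constant. Consider killing with either choice of $g^*$, systematic resampling with the mean partition, or SSP resampling. There is $c>0$ such that
\[
d_N(\Delta)\ge c\min\{1,N\Delta\}\qquad\text{for all }N\ge2\text{ and }\Delta=\tau/n<1.
\]
\end{theorem}

In this setting, killing with $g^*=1$ therefore has $d_N(\Delta)\asymp\min\{1,N\Delta\}$, and $d_N(\Delta)\to0$ if and only if $N\Delta\to0$. The two theorems are proved in Appendices \ref{app:upper} and \ref{app:lower}.

\section{Discussion}

Continuity of the potential and of the intensities turns out to be unnecessary for the continuous-time limit of \cite{cssv}. Once the times of the possible resampling events are fixed, the filter and its limit differ essentially in how long the particles move between these times. Regularity of the transition kernels in time is enough to control this difference, and it gives the optimal order in $\Delta$.

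Some questions about the dependence on $N$ remain open. In the setting of Theorem \ref{thm:lower}, our bounds place the exponent of $N$ between $1$ and $5/4$ for SSP resampling. For systematic resampling with the mean partition, and for killing with $g^*=\max_ig^i$, they place it between $1$ and $5/2$. The lower bound detects recently duplicated particles, and we do not know whether it holds for $d\le3$. We do not claim that the rate in Corollary \ref{cor:diffusion}(iii), which is inherited from the one-particle Euler estimate, is optimal.

\appendix

\section{Proofs for Section \ref{sec:schemes}}
\label{app:schemes}

For the weights $e^{-\Delta v}$ we have $1+\epsilon^i=e^{-\Delta v^i}/(N^{-1}\sum_je^{-\Delta v^j})$. The first two derivatives of this expression in $\Delta\in[0,1]$ are bounded in terms of $v^*$. Hence
\begin{equation}\label{eq:eps}
|\epsilon^i|\le C\Delta,\qquad|\epsilon^i-\Delta(\bar v-v^i)|\le C\Delta^2.
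\end{equation}

\begin{lemma}\label{lem:theta}
If $y$ and $y'$ have zero sum, then $|\Theta(y)-\Theta(y')|_1\le2|y-y'|_1$, where $|\cdot|_1$ is the sum of the absolute values of the entries.
\end{lemma}

\begin{proof}
Let $m=|y_+|_1=|y_-|_1$, and define $m'$ likewise. The claim is clear if $mm'=0$. Otherwise, since $\Theta(y)=y_-\otimes y_+/m$, the left-hand side is at most
\[
|y_--y'_-|_1+m'\Big|\frac{y_+}m-\frac{y'_+}{m'}\Big|_1
\le|y_--y'_-|_1+|m-m'|+|y_+-y'_+|_1\le2|y-y'|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:schemes}]
It suffices to prove the bounds when $N\Delta\le c$, or $N^2\Delta\le c$ for stratified resampling. For larger $\Delta$ they follow by enlarging $C$, since the left-hand sides in the two assumptions are at most $1$ and $1+\Lambda\Delta$.

We use the following fact twice. Suppose that the $A^i$ are independent, and let $\pi=\sum_i\P(A^i\ne i)$. Approximate $\P(A=a)$ by $\P(A^i=a^i)$ if $a$ differs from $1{:}N$ only at $i$, and by zero if it differs in several places. The sum of the errors over $a\ne1{:}N$ is at most $2\pi^2$.

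\emph{Killing.} Let $v_0=\min_iv^i$ or $v_0=0$, according to the choice of $g^*$. For $j\ne i$,
\begin{equation}\label{eq:killing}
\P(A^i=j)=\big(1-e^{-\Delta(v^i-v_0)}\big)w^j=\Delta\frac{v^i-v_0}N+O(\Delta^2/N),
\end{equation}
and $\pi\le Nv^*\Delta$. The claim follows, with intensity $(v^i-v_0)/N$ for replacing $i$ by $j$.

\emph{SSP.} By \eqref{eq:ssp}, \eqref{eq:eps}, Lemma \ref{lem:theta} and the homogeneity of $\Theta$,
\begin{equation}\label{eq:ssp-remainder}
\sum_{k\ne\ell}\big|r([k\to\ell]_N\mid e^{-\Delta v})-\Delta\Theta_{k\ell}(\bar v-v)\big|\le CN\Delta^2\qquad\text{if }N\Delta\le c.
\end{equation}
The probability of a non-trivial outcome is $\sum_i(\epsilon^i)_+\le CN\Delta$.

\emph{Stratified and systematic.} The order does not depend on $\Delta$, so we may take it to be the identity. Put $c^i=-\sum_{j\le i}\epsilon^j$ and $s^i=\sum_{j\le i}(v^j-\bar v)$. Both vanish at $i=0$ and $i=N$. By \eqref{eq:eps},
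\[
|c^i|+\Delta|s^i|\le CN\Delta<\tfrac12,\qquad|c^i-\Delta s^i|\le CN\Delta^2.
\]
We have $A^i\le j$ if and only if $i-1+U^i\le j-c^j$. Therefore
\begin{equation}\label{eq:lookup}
A^i=i-\one(U^i\le-c^{i-1})+\one(1-U^i<c^i).
\end{equation}
For stratified resampling the $A^i$ are independent and $\pi\le CN^2\Delta$. The claim follows, with intensity $(s^i)_+$ for replacing $i$ by $i+1$ and $(-s^{i-1})_+$ for replacing $i$ by $i-1$.

For systematic resampling, $\P(A\ne1{:}N)\le2\max_i|c^i|\le CN\Delta$. Define $\tilde A$ by \eqref{eq:lookup} with $\Delta s^i$ in place of $c^i$. Then $\P(A\ne\tilde A)\le2\sum_i|c^i-\Delta s^i|\le CN^2\Delta^2$. Only the first indicator can be non-zero when the common uniform variable is below $1/2$, and only the second when it is above. Hence $\P(\tilde A=a)=\Delta\iota(a,v)$ for $a\ne1{:}N$, where
\begin{align*}
\iota(a,v)={}&\mathrm{Leb}\{u>0: a^i=i-\one(u\le-s^{i-1})\text{ for all }i\}\\
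&+\mathrm{Leb}\{u>0: a^i=i+\one(u<s^i)\text{ for all }i\}.\qedhere
\end{align*}
\end{proof}

\section{Proofs for Section \ref{sec:convergence}}
\label{app:convergence}

In the proofs of Theorems \ref{thm:tv} and \ref{thm:rate}, kernels act on pairs consisting of a population and the record so far. Motion leaves the record unchanged. An observation at time $t_j$ appends the population to it. The resampling kernel $S_\Delta$ of the filter replaces $x$ by $x^a$ and appends $a$ if $a\ne1{:}N$, and $J$ is extended in the same way. When an observation and a resampling have the same time, the observation comes first.

If $K$ is a sub-Markov kernel and $p\ge0$, then $e^{p(K-I)}$ is the kernel that applies $K$ a Poisson$(p)$ number of times. It is a contraction, so Taylor's formula gives
\begin{equation}\label{eq:poisson}
\big\|e^{p(K-I)}-I-p(K-I)\big\|\le2p^2 .
\end{equation}
We often use the fact that two products of contractions differ in norm by at most the sum of the differences of their factors.

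\subsection{Proof of Theorem \ref{thm:tv}}

(i) By Assumption \ref{a:intensity}, $K_\Delta=I+(S_\Delta-I)/(\Lambda\Delta)$ is a Markov kernel. As there are finitely many outcomes, it converges to $K=I+J/\Lambda$ in total variation from each starting point. By \eqref{eq:poisson}, replacing $S_\Delta$ by $e^{\Lambda\Delta(K_\Delta-I)}$ at every step changes the law of the record by at most $2\Lambda^2\tau\Delta$. The modified filter can be driven by the clock of $Z$: at step $k$, it applies $K_\Delta$ once for each ring in $[k\Delta,(k+1)\Delta)$.

Condition on the clock. Almost surely there are finitely many rings in $[0,\tau]$, and they are distinct from each other and from the $t_j$. For small $\Delta$, rounding down to the grid keeps all these times distinct and in the same order. The two conditional laws of the record are then products of the same number of kernels. Apart from the observations, which agree, corresponding factors are of two kinds: $K_\Delta$ and $K$, or $(M_\Delta^k)^{\otimes N}$ and $\bP_t$ with $k\Delta\to t>0$. In both cases the first converges to the second in total variation from each starting point. The inequality
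\[
\|\nu_\Delta Q_\Delta-\nu Q\|\le\|\nu_\Delta-\nu\|+\int\|Q_\Delta(x,\cdot)-Q(x,\cdot)\|\,\nu(\ud x),
\]
dominated convergence and induction show that the conditional laws converge in total variation. Averaging over the clock, again by dominated convergence, proves (i).

(ii) Between rings, the increments of $f(Z_t)-\int_0^t\mathbf Lf(Z_u)\ud u$ are martingale increments, by the Markov property of the independent motion. The sum of the jumps of $f(Z)$ at the rings up to time $t$ has compensator $\int_0^t\Lambda(K-I)f(Z_u)\ud u=\int_0^tJf(Z_u)\ud u$. The number of rings is integrable, so the two parts add up to a martingale. This is the usual construction for a bounded perturbation; see \cite[Chapter 4, Section 10]{ek}.

(iii) Expand the exponential. Its $m$th term contributes $(-1)^m/m!$ times
\[
\int_{[0,n\Delta)^m}\E\Big[f(X_n)\prod_{j=1}^m\cV\big(\lfloor u_j/\Delta\rfloor\Delta,X_{\lfloor u_j/\Delta\rfloor}\big)\Big]\ud u .
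\]
For fixed $u$, the joint law of the populations converges in total variation by (i). The function applied to them converges boundedly and pointwise. The integral is bounded by $\|f\|_\infty(\tau\|\cV\|_\infty)^m$, so we may pass to the limit in the integral and in the series.\qed

\subsection{Moving one ring}

The following lemma bounds the effect of rounding one uniformly distributed ring to the grid. First differences would give an error of order $\Delta\log(1/\Delta)$. Second differences avoid the logarithm.

\begin{lemma}\label{lem:quadrature}
Let $\tau=n\Delta$, and let $(Q_t)$ be a Markov semigroup with $\|Q_{t+h}-Q_t\|\le\kappa h/t$ for $t\in(0,\tau]$ and $h>0$, where $\kappa\ge1$. Let $\cT\subset[0,\tau]$ be a finite set containing $0$ and $\tau$. Let $\phi\colon[0,\tau]\to[-1,1]$ be such that, on each component $(t_-,t_+)$ of $[0,\tau]\setminus\cT$,
\[
\phi(s)=\nu\,Q_{s-t_-}K\,Q_{t_+-s}\psi,
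\]
where $\|\nu\|,\|K\|,\|\psi\|_\infty\le1$ and $\nu,K,\psi$ depend only on the component. Then
\[
\Big|\int_0^\tau\phi(s)\ud s-\Delta\sum_{k=0}^{n-1}\phi(k\Delta)\Big|\le11\kappa|\cT|\Delta .
\]
\end{lemma}

\begin{proof}
Let $\delta>0$ be the distance from $s$ to $\cT$, let $0<h\le\delta/2$, and put $D=Q_h-I$. By the semigroup property,
\[
\phi(s+h)-2\phi(s)+\phi(s-h)
=\nu\,Q_{s-t_--h}\big(D^2K-2DKD+KD^2\big)Q_{t_+-s-h}\psi .
\]
For $\delta/2\le t\le\tau$ we have $\|DQ_t\|\le2\kappa h/\delta$ and $\|D^2Q_t\|\le\|DQ_{t/2}\|^2\le16\kappa^2h^2/\delta^2$. So the second difference is at most $40\kappa^2h^2/\delta^2$ in absolute value.

Now take $s=k\Delta$ with $1\le k<n$. If $\delta\ge\Delta$, integrate this bound over $h\in(0,\Delta/2)$, and otherwise use $|\phi|\le1$. This gives
\[
\Big|\int_{s-\Delta/2}^{s+\Delta/2}\phi(u)\ud u-\Delta\phi(s)\Big|
\le2\Delta\min\Big\{1,\frac{\kappa^2\Delta^2}{\delta^2}\Big\}
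\le2\Delta\sum_{t\in\cT}\min\Big\{1,\frac{\kappa^2}{(k-t/\Delta)^2}\Big\}.
\]
For each $t$, the sum over $k$ of the last minimum is at most $1+\int_\R\min\{1,\kappa^2/u^2\}\ud u\le5\kappa$. The two remaining half-cells and the term $k=0$ contribute at most $2\Delta\le\kappa|\cT|\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

The kernel $K=I+(J-\cV)/\lambda$ is sub-Markov. For $s_1,\dots,s_m\in[0,\tau]$, start from $\mu^{\otimes N}$, apply $K$ at each $s_i$, observe at each $t_j$, and move with $(\bP_t)$ in between. Let $\Phi(s_1,\dots,s_m)$ be the integral of $F$ under the resulting sub-probability measure. The mass lost by $K$ corresponds to terminating the system at rate $\cV$. So the second expectation in \eqref{eq:rate} equals $\E\Phi(U_1,\dots,U_m)$, where $m$ is Poisson$(\lambda\tau)$ and the $U_i$ are independent and uniform on $[0,\tau]$. We reach this quantity from the first expectation in three steps.

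\emph{Step 1: a Poisson number of rings at each grid point.} Assumption \ref{a:remainder} gives $\|S_\Delta-I-\Delta J\|\le2\rho\Delta^2$. Since $\|J\|\le2\Lambda$,
\[
\|e^{-\Delta\cV}(I+\Delta J)-I-\Delta(J-\cV)\|
\le\big(\tfrac12\|\cV\|_\infty^2+2\Lambda\|\cV\|_\infty\big)\Delta^2\le\lambda^2\Delta^2.
\]
With \eqref{eq:poisson}, replacing $e^{-\Delta\cV}S_\Delta$ by $e^{\lambda\Delta(K-I)}$ at all $n$ steps therefore costs at most $(2\rho+3\lambda^2)\tau\Delta$. The new system applies $K$ at the times $\hat U_i=\lfloor U_i/\Delta\rfloor\Delta$.

\emph{Step 2: exact motion.} Condition on the $\hat U_i$. Together with the $t_j$, they cut $[0,\tau]$ into gaps. On a gap of $k\ge1$ steps, replacing $(M_\Delta^k)^{\otimes N}$ by $\bP_{k\Delta}$ costs at most $N\cE_k$. The gaps whose ends are both observation times cost at most $N\sum_j\cE_{n_j-n_{j-1}}$. Each grid point carries a ring with probability at most $\lambda\Delta$, independently of the others. So the expected number of other gaps of $k$ steps is at most
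\[
n(\lambda\Delta)^2+2q\lambda\Delta=\lambda(\lambda\tau+2q)\Delta .
\]
This accounts for the terms of \eqref{eq:rate} that involve $\cE$, and leaves us with $\E\Phi(\hat U_1,\dots,\hat U_m)$.

\emph{Step 3: removing the rounding.} Replace the $\hat U_i$ by the $U_i$ one at a time, as in Lindeberg's proof of the central limit theorem. With the other arguments fixed, $\Phi$ as a function of $s_i$ satisfies the hypotheses of Lemma \ref{lem:quadrature}. Here $Q_t=\bP_t$, and $\cT$ consists of the other ring times and $t_0,\dots,t_q$, so that $|\cT|\le m+q$. The total cost is at most
\[
\frac{11\kappa_N\Delta}\tau\,\E[m(m+q)]=11\kappa_N\lambda(\lambda\tau+q+1)\Delta .
\]
Adding the three costs and using $\kappa_N\ge1$ and $q\ge1$ proves \eqref{eq:rate}.\qed

\subsection{Proof of Proposition \ref{prop:diffusion}}

Write $\varphi_B$ for the centred Gaussian density with covariance $B$. We use the classical parametrix estimates for bounded H\"older coefficients \cite[Chapter IV, Sections 11--13]{lsu}. The diffusion has a transition density $p_t(x,y)$, which is $C^{1,2}$ in $(t,x)$ for $t>0$ and solves the backward equation. For $t\le2\tau$, it satisfies
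\begin{gather}
t|\partial_tp_t|+t|\nabla_x^2p_t|+\sqrt t\,|\nabla_xp_t|\le C\varphi_{CtI}(y-x),\label{eq:derivatives}\\
|p_t(x,y)-\varphi_{t\Sigma(y)}(y-x)|\le Ct^{\beta/2}\varphi_{CtI}(y-x).\label{eq:parametrix}
\end{gather}
The bound on $\partial_tp_t$ gives \eqref{eq:kappa} for $m=1$ and $h\le\tau$, and the case $h>\tau$ is trivial. The Fisher information of $\mathcal N(x,tI_{dN})$ with respect to $t$ is $dN/(2t^2)$. By the Cauchy--Schwarz inequality, $\kappa_N\le\sqrt{dN/2}$ for Brownian motion.

The Euler density $\varphi_{\Delta\Sigma(x)}(y-x-\Delta b(x))$ differs from $\varphi_{\Delta\Sigma(y)}(y-x)$ by at most $C\Delta^{\beta/2}\varphi_{C\Delta I}(y-x)$, by the mean value theorem. So \eqref{eq:parametrix} gives $\cE_1\le C\Delta^{\beta/2}$. Next let $|f|\le1$ and $t=k\Delta\le\tau$, and let $Y$ be the continuous interpolation of the Euler scheme started at $x$. It\^o's formula for $P_{t-s}f(Y_s)$ on $[0,t-\Delta]$ and \eqref{eq:derivatives} give
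\[
|M_\Delta^{k-1}P_\Delta f(x)-P_tf(x)|
\le C\int_0^{t-\Delta}\frac{\E|Y_s-Y_{\lfloor s/\Delta\rfloor\Delta}|^\beta}{t-s}\,\ud s
\le C\Delta^{\beta/2}\log k .
\]
Since $\|M_\Delta^k-M_\Delta^{k-1}P_\Delta\|\le\cE_1$, the first bound on $\cE_k$ follows. Together with $\kappa_1<\infty$, it implies Assumption \ref{a:single}.

Finally, for uniformly elliptic coefficients in $C_b^\infty$, the main theorem of Gobet and Labart \cite{gl} bounds the difference between $p_t(x,y)$ and the density of $Y_t$ by $C\Delta t^{-(d+1)/2}e^{-c|x-y|^2/t}$ for $0<t\le\tau$. Integrating over $y$ gives the last claim.\qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Throughout this appendix, kernels act on $\X^N$ and $f$ is a symmetric Borel function with $|f|\le1$. We write $x^{k\leftarrow\ell}$ for $x$ with its $k$th coordinate overwritten by $x^\ell$. For both schemes the total intensity is at most $Nv^*$, and we use a clock of rate $\Lambda=Nv^*$.

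\subsection{Killing}

We use a graphical construction in the style of Harris \cite{harris}. Give each ring an independent uniform mark $(k,\ell)\in[N]^2$. At that ring apply the kernel $K_{k\ell}$, which replaces $x$ by $x^{k\leftarrow\ell}$ with probability $V(x^k)/v^*$. The average of the $K_{k\ell}$ is $I+J/\Lambda$, so this constructs $Z$. Two given marks share an index with probability at most $4/N$.

We first show that $\|S_\Delta-e^{\Delta J}\|\le CN\Delta^2$. The kernel $e^{\Delta J}$ applies a Poisson$(\Lambda\Delta)$ number of marked rings in turn. Consider instead the kernel in which each particle $k$ uses only the first ring with a mark of the form $(k,\ell)$, and copies the \emph{initial} value of $x^\ell$. The two kernels agree unless two marks share an index, which has probability at most $2(\Lambda\Delta)^2/N$. In the new kernel the particles act independently, and $k$ copies $\ell$ with probability
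\[
(1-e^{-v^*\Delta})\frac{V(x^k)}{Nv^*}=\Delta\frac{V(x^k)}N+O(\Delta^2/N).
\]
Comparing with \eqref{eq:killing} and summing over $k$ and $\ell$ proves the claim. Thus, at a cost $CN\Delta$, we may replace the filter by the graphical construction with its ring times rounded down to the grid. We number the $m$ rings independently of their times and marks, and break ties by this numbering.

Now repeat Step 3 of the proof of Theorem \ref{thm:rate}, conditionally on the marks. When moving a ring with mark $(k,\ell)$, let $\cT$ consist of $0$, $\tau$ and the times of the other rings whose marks contain $k$ or $\ell$. On a component of $[0,\tau]\setminus\cT$, no other ring reads or alters these coordinates. The evolution there is the tensor product of a kernel on the coordinates $\{k,\ell\}$ and a kernel on the rest, and the latter does not depend on the ring being moved. Absorb it into $\psi$. Then Lemma \ref{lem:quadrature} applies with $Q_t$ moving only the coordinates $\{k,\ell\}$, so that $\kappa\le2\kappa_1$. Given $m$, the mean of $|\cT|$ is at most $2+4(m-1)/N$. The total cost is at most
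\[
\frac{22\kappa_1\Delta}\tau\,\E\Big[2m+\frac{4m(m-1)}N\Big]=44\kappa_1v^*(1+2v^*\tau)N\Delta .
\]
This proves part (i).\qed

\subsection{SSP resampling: reduction to a Bernoulli clock}

Put $H=\log(e/\Delta)\ge1$ and $p=\Lambda\Delta$. Since $d_N(\Delta)\le2$, we may assume that $N\Delta$ is small. In particular, we assume that $N\Delta\le1$, that $p\le1/2$, and that \eqref{eq:ssp} and \eqref{eq:ssp-remainder} hold.

The probabilities \eqref{eq:ssp} and their intensities are equivariant under relabelling, so all the kernels involved preserve symmetric functions. On such functions, the outcome $[k\to\ell]_N$ has the same effect as $x\mapsto x^{k\leftarrow\ell}$. We may therefore use the kernel
\[
K\psi(x)=\psi(x)+\frac1\Lambda\sum_{k,\ell}\Theta_{k\ell}(y)\big(\psi(x^{k\leftarrow\ell})-\psi(x)\big),
\qquad y=\bar v-v,\quad v=V(x).
\]
For $0\le s_1\le\dots\le s_m\le\tau$, let
\[
\Phi(s)=\mu^{\otimes N}\bP_{s_1}K\bP_{s_2-s_1}\cdots K\bP_{\tau-s_m}f .
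\]
Then $\E f(Z_\tau)$ is the mean of $\Phi$ under a Poisson clock of rate $\Lambda$. By \eqref{eq:ssp-remainder}, $\E f(X_n)$ is within $CN\Delta$ of the mean of $\Phi$ under the \emph{Bernoulli clock}, which rings at each grid point in $[0,\tau)$ independently with probability $p$.

Comparing the two clocks step by step through \eqref{eq:poisson} would cost $N^2\Delta$. Instead, we show that moving a ring by $h$ costs about $h$, whatever the value of $N$. We then couple the clocks so that all rings stay close.

\subsection{SSP resampling: sensitivity to the ring times}

\begin{lemma}\label{lem:sensitivity}
Let $s$ and $s'$ be non-decreasing sequences in $[0,\tau]$ of the same length, with $\max_i|s_i-s_i'|\le h$. Put $\omega(u)=\min\{1,h/u\}$, with $\omega(0)=1$. Then $|\Phi(s)-\Phi(s')|\le CW_h(s)$, where
\[
W_h(s)=\sum_i\Big[\omega(s_i)+\omega(\tau-s_i)+\frac1N\sum_{i'\ne i}\omega(|s_i-s_{i'}|)\Big].
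\]
\end{lemma}

\begin{proof}
For $j\in[N]$, define $K_j$ like $K$, but with $y$ replaced by the following vector $y_{(j)}$. Its $j$th entry is zero, and its $i$th entry is $(N-1)^{-1}\sum_{k\ne j}v^k-v^i$ for $i\ne j$. Then $K_j$ is a Markov kernel that neither reads nor alters coordinate $j$. So it commutes with $P_t^{(j)}$, the kernel $P_t$ acting on that coordinate. We have $|y-y_{(j)}|_1\le2v^*$, and Lemma \ref{lem:theta} gives
\begin{equation}\label{eq:influence}
\|K-K_j\|\le8/N .
\end{equation}

Suppose first that one ring moves between $t$ and $t'$, where $0\le u=t'-t\le h$, and that no other ring lies in $(t,t')$. The change in $\Phi$ is $\pm\nu[\bP_u,K]\psi$. Here $[\cdot,\cdot]$ is the commutator, the measure $\nu$ collects the factors up to time $t$, and the function $\psi$ collects those from time $t'$ on. With $D_j=P_u^{(j)}-I$,
\[
[\bP_u,K]=\sum_{j=1}^NP_u^{(1)}\cdots P_u^{(j-1)}\,[D_j,K-K_j]\,P_u^{(j+1)}\cdots P_u^{(N)} .
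\]
Since $D_j$ commutes with every $P_u^{(i)}$, \eqref{eq:influence} yields
\begin{equation}\label{eq:commutator}
|\nu[\bP_u,K]\psi|\le\frac8N\sum_{j=1}^N\big(\|\nu D_j\|+\|D_j\psi\|_\infty\big).
\end{equation}

In $\psi$, replace the factors $K$ by $K_j$ one at a time, starting with the earliest. This writes $\psi$ as a sum of one term containing only $K_j$ and one term for each later ring $s_i$. The latter has $K_j$ at the earlier rings, $K-K_j$ at $s_i$, and $K$ afterwards. In it, the motion of coordinate $j$ between $t'$ and $s_i$ can be commuted to the front, where it appears as $P^{(j)}_{s_i-t'}$. In the first term it appears as $P^{(j)}_{\tau-t'}$. By \eqref{eq:kappa}, $\|D_jP^{(j)}_{r}\|\le2\kappa_1\omega(r)$ for $0\le r\le\tau$. Hence
\[
\|D_j\psi\|_\infty\le2\kappa_1\Big[\omega(\tau-t')+\frac8N\sum_{\text{later rings}}\omega(s_i-t')\Big].
\]
Expanding $\nu$ in the same way, starting with its latest ring, gives
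\[
\|\nu D_j\|\le2\kappa_1\Big[\omega(t)+\frac8N\sum_{\text{earlier rings}}\omega(t-s_i)\Big].
\]

To pass from $s$ to $s'$, first move the rings with $s_i'>s_i$ in decreasing order of $i$. Then move the others in increasing order of $i$. No ring crosses another, so \eqref{eq:commutator} applies to each move. Every distance that occurs is within $2h$ of the corresponding distance in $s$, and $\omega((r-2h)_+)\le3\omega(r)$. Summing over the moves proves the lemma.
\end{proof}

\subsection{SSP resampling: coupling the clocks}

We steer the Poisson clock towards the Bernoulli clock by a small feedback, and pay for the feedback in relative entropy. This is the idea of asymptotic couplings \cite{hms}, combined here with a drift estimate of the kind in \cite{hajek}.

Let $E_1,E_2,\dots$ be independent standard exponential variables. Put $p'=-\log(1-p)$ and $G_i=\lceil E_i/p'\rceil$. The $G_i$ are geometric with mean $1/p$, so the times
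\[
B_i=\Delta(G_1+\dots+G_i-1)
\]
form the Bernoulli clock, continued beyond $\tau$. Since $1/p-1\le1/p'\le1/p$, we have $|G_i-E_i/p|\le1+E_i$.

Set $\alpha=N^{-1/4}$ and $m=\lceil2\Lambda\tau+H\rceil\le CNH$. Starting from $T_0=Y_0=0$, define for $i\le m$
\[
T_i=T_{i-1}+(1+\alpha p\,\xi_i)\frac{E_i}\Lambda,\qquad Y_i=G_1+\dots+G_i-\frac{T_i}\Delta,
\]
where $\xi_i=1$ if $Y_{i-1}\ge0$ and $\xi_i=-1$ otherwise. For $i>m$, let $T_i=T_{i-1}+E_i/\Lambda$.

\emph{The clock $T$ is nearly Poisson.} The sign $\xi_i$ is a function of $T_1,\dots,T_{i-1}$. Given these, the $i$th gap is exponential with mean $(1\pm\alpha p)/\Lambda$. Its relative entropy with respect to the exponential law of mean $1/\Lambda$ is $\pm\alpha p-\log(1\pm\alpha p)\le(\alpha p)^2$. By the chain rule and Pinsker's inequality, the law of $(T_i)$ differs in norm from that of the Poisson clock by at most
\begin{equation}\label{eq:entropy}
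\alpha p\sqrt{2m}\le CN^{5/4}\Delta\sqrt H .
\end{equation}

\emph{The clocks stay close.} The increment $\zeta_i=Y_i-Y_{i-1}$ equals $G_i-E_i/p-\alpha\xi_iE_i$. So $|\zeta_i|\le1+2E_i$, and $\xi_i\zeta_i$ has conditional mean $-\alpha$ given $E_1,\dots,E_{i-1}$. For $\theta=c\alpha$ with a small absolute constant $c$, the conditional mean of $e^{\theta\xi_i\zeta_i}$ is therefore at most $1-\theta\alpha+C\theta^2\le1$. Also $|Y_i|\le\max\{|Y_{i-1}|+\xi_i\zeta_i,\,|\zeta_i|\}$. It follows that
\[
\E e^{\theta|Y_i|}\le\E e^{\theta|Y_{i-1}|}+C,\qquad
\P\Big(\max_{i\le m}|Y_i|>y\Big)\le Cm^2e^{-c\alpha y}.
\]
Since $m\le C\Delta^{-2}$, this probability is at most $C\Delta$ when $y$ is a large enough constant times $H/\alpha$. Hence, outside an event of probability $C\Delta$,
\[
\max_{i\le m}|B_i-T_i|\le h,\qquad\text{where }h=(y+1)\Delta\le CN^{1/4}\Delta H .
\]

\emph{The clocks ring equally often before $\tau$.} The number of the $B_i$ in $[0,\tau)$ is binomial with mean $\Lambda\tau$. Thus $\P(B_m<\tau)\le e^{(e-1)\Lambda\tau-m}\le\Delta$. The probability that some $B_i$ lies in $[\tau-h,\tau+h]$ is at most $3\Lambda h$. So, outside an event of probability $CNh$, the two clocks have the same number of rings in $[0,\tau)$, and corresponding rings are within $h$ of each other.

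Let $B$ and $T$ now denote the rings in $[0,\tau)$. As $h\ge\Delta$, we have $p\sum_{k=0}^n\omega(k\Delta)\le CNhH$. Distinct grid points ring independently, and $np/N=v^*\tau$. Hence $\E W_h(B)\le CNhH$, and Lemma \ref{lem:sensitivity} gives
\[
|\E\Phi(B)-\E\Phi(T)|\le CNh+C\,\E W_h(B)\le CN^{5/4}\Delta H^2 .
\]
Adding \eqref{eq:entropy} and the cost $CN\Delta$ of the reduction proves part (ii).\qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

In the filter, two copies of a particle always have time at least $\Delta$ to separate. In the limit they may have been created just before $\tau$. We therefore consider the event that some two particles of the final population are within distance $\sqrt u$ of each other, where
\[
u=\gamma\min\{\Delta,1/N\}
\]
and $\gamma\in(0,1/2]$ is chosen below. Let $\pi_\Delta$ and $\pi_0$ be its probabilities for the filter and for $Z$.

\emph{Pairs of particles.} Let $O^i$ be the number of offspring of particle $i$ in one resampling step. For the schemes in the theorem, $\E O^i=1+\epsilon^i$ and $\operatorname{Var}(O^i)\le C\Delta$. For systematic and SSP resampling, this holds because $O^i$ takes two adjacent values, so its variance is at most $|\epsilon^i|$. For killing, $O^i$ is a sum of independent indicators, and its variance is at most $\P(A^i\ne i)+\sum_{k\ne i}\P(A^k=i)\le C\Delta$. By \eqref{eq:eps} and the Cauchy--Schwarz inequality,
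\[
|\E[O^iO^j]-1|\le C\Delta\quad(i\ne j),\qquad\E[O^i(O^i-1)]\le C\Delta .
\]
For bounded Borel $\psi\ge0$, let $m_k(\psi)=\E\sum_{i\ne j}\psi(X_k^i,X_k^j)$. As in the usual second moment calculation \cite{cdg}, split the pairs according to whether they have the same parent. With $\psi'=P_\Delta^{\otimes2}\psi$, this gives
\begin{equation}\label{eq:pairs}
(1-C\Delta)\,m_k(\psi')\le m_{k+1}(\psi)\le(1+C\Delta)\,m_k(\psi')+CN\Delta\|\psi'\|_\infty .
\end{equation}

\emph{The filter.} Take $\psi(x,y)=\one(|x-y|^2\le u)$. Then $\|P_t^{\otimes2}\psi\|_\infty\le C(u/t)^{d/2}$. Iterating the upper bound in \eqref{eq:pairs} and using $d\ge4$, we get
\[
\pi_\Delta\le m_n(\psi)\le CN^2u^{d/2}+CN\Delta\sum_{k\ge1}\Big(\frac u{k\Delta}\Big)^{d/2}
\le C\Big((Nu)^2+Nu\,\frac u\Delta\Big)\le C\gamma Nu .
\]

\emph{The limit.} Iterate the lower bound in \eqref{eq:pairs} and let the step size tend to zero. By Theorem \ref{thm:tv}, for $0<t\le\tau$ and every bounded Borel $\psi\ge0$,
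\begin{equation}\label{eq:pairs-limit}
\E\sum_{i\ne j}\psi(Z_t^i,Z_t^j)\ge cN^2(\mu P_t)^{\otimes2}\psi .
\end{equation}

By Appendix \ref{app:schemes}, every outcome with positive intensity duplicates a particle. Let $\iota^*(x)$ be the total intensity, and write $v=V(x)$. For SSP resampling, and for systematic resampling with the mean partition, $\iota^*(x)=\sum_i(\bar v-v^i)_+$. For killing, $\iota^*(x)=(N-1)(\bar v-v_0)$, which is at least as large; see also \cite[Theorem 15]{cssv}. With $\psi_0(x,y)=|V(x)-V(y)|$, we thus have in all cases
\[
\iota^*(x)\ge\frac12\sum_i|v^i-\bar v|\ge\frac1{4N}\sum_{i\ne j}\psi_0(x^i,x^j).
\]

Use a clock of rate $\Lambda\le CN$. Suppose that it rings exactly once in $(\tau-u,\tau]$, and that this ring duplicates a particle. The two copies then end within $\sqrt u$ of each other with probability at least $\P(|\mathcal N(0,2I_d)|\le1)$. Since $\Lambda u\le C$, \eqref{eq:pairs-limit} gives
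\[
\pi_0\ge c\,e^{-\Lambda u}\int_0^u\E\big[\bP_s\iota^*(Z_{\tau-u})\big]\ud s
\ge cN\int_{\tau-u}^\tau(\mu P_t)^{\otimes2}\psi_0\,\ud t .
\]
The measure $\mu P_t$ is equivalent to Lebesgue measure, and $V$ is not almost everywhere constant. So the last integrand is positive. It is also continuous on $[\tau/2,\tau]$, and $u\le\tau/2$. Hence $\pi_0\ge cNu$.

The constants above do not depend on $\gamma$, and $Nu=\gamma\min\{1,N\Delta\}$. Therefore
\[
d_N(\Delta)\ge\pi_0-\pi_\Delta\ge(c-C\gamma)\,\gamma\min\{1,N\Delta\},
\]
and a small enough $\gamma$ completes the proof.\qed

\end{document}
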